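\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathbb V}
\newcommand{\Reg}{\mathfrak R_K}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{What Past Goals Reveal:\\ A Short Proof of the Price of Adaptive Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary that knows the transition law of an MDP can choose rewards on which a learner errs, but every such choice tells the learner something about that law. Kandemir and \c{C}elikok determined the resulting regret over $K$ episodes on a family of MDPs with $S$ states, up to logarithmic factors. It is $S^{3/4}\sqrt K$ for the best agent and $S\sqrt K$ for goal-memoryless agents such as calibrated Active Inference. Their lower bound for arbitrary agents uses random spherical caps, six concentration lemmas and a third-order expansion of the likelihood. We give a short proof of the whole theorem. Our adversary reports, with noise and up to a hidden sign, whether each parameter exceeds its posterior median. The parameters then stay independent, and Pinsker's inequality and one variance bound suffice. A threshold rule attains the matching upper bound. The proof also removes both logarithmic factors from the rate $S^{3/4}\sqrt K$.
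\end{abstract}

\section{Introduction}

A learner can gain knowledge from the tasks it is set as well as from the outcomes of its actions. If the tasks come from someone who knows the environment, they are evidence about it, even when they are meant to mislead. We study this effect in episodic Markov decision processes (MDPs) whose reward function, called the \emph{goal}, is announced by an adversary before each episode.

\citet{kc} use this setting to identify when the information-driven exploration of Active Inference (AIF) is useful. Their Theorem~4, the price of adaptive goals, compares three regimes on a \emph{Gaussian family} of MDPs. Up to logarithmic factors, goals fixed in advance cost at most $\sqrt{SK}$, adaptive goals cost the best agent $S^{3/4}\sqrt K$, and they cost $S\sqrt K$ if the agent does not learn from past goals. Calibrated AIF attains the last rate.

Most of the work lies in the lower bound for arbitrary agents, and theirs is the only proof of it that we know. Their adversary draws each goal from a spherical cap orthogonal to all earlier goals and data. This couples the coordinates of the unknown parameter. The analysis must then control its projection onto an adaptively built subspace, the nonlinear terms of the likelihood, and the clipping of the goals (their Appendices~G.4 and~G.5). We ask whether the coupling is needed.

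\begin{center}
\fbox{\parbox{0.92\linewidth}{\emph{Can an adversary that treats the coordinates of the transition law separately force the optimal regret on every agent?}}}
\end{center}

It can. Table~\ref{tab:results} compares the bounds, and the next three paragraphs describe the new arguments. Appendix~\ref{app:proofs} proves all four parts of the theorem, on the same family, without invoking any result of \citet{kc}.

\begin{table}[t]
\centering\small
\caption{Regret on the Gaussian family with $M$ start states, $Y$ successors and $S=M+Y+1$. The last column gives the origin of the argument used here.}
\label{tab:results}
\smallskip
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}cllll@{}}
\toprule
Part & Agent & \citet{kc} & Theorem~\ref{thm:price} & Argument\\
\midrule
(a) & any & $\Omega(Y^{1/4}\sqrt{MK/\ln Y})$ & $\Omega(Y^{1/4}\sqrt{MK})$ & new\\
(b) & goal-memoryless & $\ge\sqrt{MYK}/16000$ & $\ge\sqrt{MYK}/725$ & new\\
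(c) & using past goals & $\le2Y^{1/4}\sqrt{MK\ln(1+16K)}$ & $\le Y^{1/4}\sqrt{MK}/6$ & new\\
(c) & calibrated AIF & $\widetilde{\mathcal O}(S\sqrt K)$ & the same & theirs\\
(d) & UCBVI-CH, oblivious goals & $\widetilde{\mathcal O}(\sqrt{SK})$ & the same & standard\\
\bottomrule
\end{tabular}
\end{table}

\emph{Noisy medians hide the better action.} Whether a parameter exceeds its posterior median is a fair coin, whatever has been observed. The adversary passes one such coin per coordinate through a noisy channel, as in the feedback code of \citet{horstein}, and multiplies the outputs by a common random sign. The result is already a valid goal. It is correlated with the parameter, and it is exactly independent of the past and of the sign, which the agent needs to know.

\emph{A posterior copy defeats goal-memoryless agents.} The adversary draws a second parameter from the posterior given the agent's records, and poses a goal on which the two parameters call for opposite actions. By symmetry, the agent loses half of the gap. Both lower bounds thus reduce to one fact, that little information leaves a large $\ell_1$ error.

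\emph{A threshold rule learns from past goals.} The agent takes the informative action whenever declining it would cost more than a fixed threshold. That action is then costly only if it moves the posterior mean. The posterior mean is a martingale, so its total movement is limited, and no analysis of the covariance matrix is needed.

\section{Episodic Control Under Goals}
\label{sec:setting}

An MDP has $S$ states, $A$ actions, horizon $H$ and an unknown time-homogeneous kernel $P$. There are $K$ episodes and $T=HK$ steps. At the start of episode $k$, an adversary announces a state $x_{k,1}$ and a goal $R_k$, which assigns a reward in $[0,1]$ to each state--action pair. It may use $P$, the history and private randomness. It is \emph{oblivious} if it makes all its choices before play begins. The agent answers with a policy $\pi^k$ and visits $x_{k,1},\dots,x_{k,H+1}$. With $V^\pi_h$ and $V^*_h$ the value of $\pi$ and the optimal value from step $h$ on, the regret is
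\[
\Reg:=\sum_{k\le K}\big(V^*_1(x_{k,1};R_k)-V^{\pi^k}_1(x_{k,1};R_k)\big).
\]
An abstraction onto $X$ abstract states is \emph{exact} if, under each action, merged states share their reward and their law of the next abstract state. The abstract states then form an MDP with the same values, by backward induction. We regard an agent that acts through the abstraction as an agent on that MDP.

\subsection{Agents}

A \emph{row} is a triple $(h,x,a')$ of a step, a state and an action. Its \emph{records} list the next states seen there so far.

\begin{definition}[Goal-memoryless agents, \citealp{kc}]
\label{def:memoryless}
An agent is goal-memoryless if it obeys two rules, which may involve fixed parameters. (i)~Each policy is computed from the records of all rows, the current goal and fresh randomness. (ii)~If the last step finds the agent at a state $x$ whose actions are equally rewarded, after $j$ earlier last-step visits to $x$, its action is a fixed function of the records of the rows $(H,x,\cdot)$ and of $U_{x,j}$. The $U_{x,j}$ are uniform variables, independent of each other and of all other randomness.
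\end{definition}

\emph{Calibrated AIF with a uniform prior.} For a row with $n$ records, let $\alpha_y$ be one plus the count of $y$, and let $\bar n:=n+X$ and $\widehat p:=\alpha/\bar n$. The row's novelty is the mutual information $\mathrm{Nov}:=I(B;y)$ of $B\sim\mathrm{Dir}(\alpha)$ and $y\sim B$. With $V_{k,H+1}\equiv0$ and $V_{k,h}=\max_{a'}Q_{k,h}(\cdot,a')$, the agent is greedy for
\[
Q_{k,h}=\min\{H-h+1,\ R_k+\widehat p\,V_{k,h+1}+\Psi_{k,h}\},\qquad
\Psi_{k,h}:=2\spn(V_{k,h+1})\sqrt{\ell'\,\mathrm{Nov}},
\]
where $\spn f:=\max f-\min f$, $\ell':=9+3\ln(2XAHK/\delta)$ and $\delta\in(0,1)$.

\emph{UCBVI-CH.} This agent \citep{azar} pools its records over the steps. If a state--action pair has $n\ge1$ records with empirical law $\widetilde P_n$, it uses
\[
Q_{k,h}=\min\{H,\ R_k+\widetilde P_nV_{k,h+1}+7HL/\sqrt n\},\qquad L:=\ln(5SAT/\delta),
\]
and it uses $Q_{k,h}=H$ if $n=0$. It acts greedily. As in \citet{kc}, we omit its clamp at the values of the previous episode.

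\subsection{The Gaussian Family}

Let $H=2$ and $Y=2m$. There are two actions $a,b$, start states $s_1,\dots,s_M$, and absorbing states $y_1,\dots,y_Y,z$. From $s_i$, action $b$ leads to $z$, and action $a$ leads to a successor with law $P_i:=P_{\theta^{(i)}}$, where
\[
P_\theta(y_{2j-1})=\frac{1+\varepsilon\tilde\theta_j}{2m},\qquad
P_\theta(y_{2j})=\frac{1-\varepsilon\tilde\theta_j}{2m},\qquad
\varepsilon:=\sqrt{\frac{mM}{64K}} .
\]
A tilde on a real number or vector denotes clipping to $[-1/(2\varepsilon),1/(2\varepsilon)]$. The $\theta^{(i)}\sim N(0,I_m)$ are independent, and expectations include this prior. We may assume that the adversary knows $\theta^{(i)}$, since it can draw it from its conditional law given $P_i$.

The goal $(g,v)$ pays $g(y_l)$ at $y_l$, $v$ at $z$ and $0$ at the start states, under both actions. With the \emph{advantage} $G:=P_ig-v$, playing $b$ costs $G^+$ and playing $a$ costs $G^-$, the positive and negative parts of $G$. For $c\in[-1,1]^m$, let $g_c(y_{2j-1}):=(1+c_j)/2$ and $g_c(y_{2j}):=(1-c_j)/2$. Then
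\begin{equation}
P_\theta\,g_c=\frac12+\frac{\varepsilon}{2m}\langle c,\tilde\theta\rangle .
\label{eq:value}
\end{equation}

\section{The Price of Adaptive Goals}
\label{sec:price}

\begin{theorem}[The price of adaptive goals]
\label{thm:price}
Let $M$ divide $K$, and let $K\ge Mm$. The following hold on the Gaussian family.
\begin{itemize}
\item[(a)] \underline{Every agent.} If $m\ge2^{28}$, one adversary forces $\E\Reg\ge Y^{1/4}\sqrt{MK}/2000$ on all agents, even those that know its strategy and remember all goals.
\item[(b)] \underline{Goal-memoryless agents.} If $Y\ge20\ln K$, then for each goal-memoryless agent some adversary forces $\E\Reg\ge\sqrt{MYK}/725$.
\item[(c)] \underline{Matching upper bounds.} On any MDP with an exact abstraction, and for any $K$, calibrated AIF with a uniform prior has $V_{k,h}\ge V^*_h(\cdot\,;R_k)$ for all $k$, $h$ and all sequences of goals and start states, on one event of probability at least $1-\delta/2$. Against any adversary, with probability at least $1-\delta$,
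\[
\Reg\le8H^{3/2}X\sqrt{A\ell'T}+2H\sqrt{2T\ln(2/\delta)} ,
\]
which is $\mathcal O(S\sqrt{K\ln(SK/\delta)})$ on the Gaussian family. On that family, for each adversary, an agent that knows its strategy and remembers the goals attains $\E\Reg\le Y^{1/4}\sqrt{MK}/6$.
\item[(d)] \underline{Oblivious goals.} On each member of the family, against any oblivious adversary, UCBVI-CH has $\Reg=\mathcal O(L\sqrt{SK}+S^2L^2)$ with probability at least $1-\delta$. For $K\ge S^3$, this is $\widetilde{\mathcal O}(\sqrt{SK})$.
\end{itemize}
\end{theorem}

Theorem~4 of \citet{kc} assumes $m\ge C$, $K\ge CMm^2\ln^3(mK)$ for an unspecified constant $C$ and, in part~(b), $Y\ge600\ln(3K)$. It therefore follows from Theorem~\ref{thm:price} (Table~\ref{tab:results}). For $M=Y$, parts~(a) and~(c) give the best agent the exact order $\Theta(S^{3/4}\sqrt K)$. We have not optimised the constants.

\subsection{Weak Signals Leave a Large Error}

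The lower bounds use two classical facts, which we prove in the form that we need. A \emph{sign} is a random variable with values in $\{-1,1\}$, and it is \emph{fair} if its mean is zero. Information is measured in nats.

\begin{lemma}[Information in signs]
\label{lem:signs}
Let $V$ be any random variable.
\begin{itemize}
\item[(i)] For signs $\omega_1,\dots,\omega_n$, we have $I(V;\omega_1,\dots,\omega_n)\le\sum_{r\le n}\E\big[\E[\omega_r\mid V,\omega_1,\dots,\omega_{r-1}]^2\big]$.
\item[(ii)] If $\sigma$ is a fair sign and $\xi$ is a sign with mean $\rho$, independent of $(\sigma,V)$, then $I(\sigma\xi;V)\le\rho^2I(\sigma;V)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Little information leaves a large error]
\label{lem:risk}
Let $\theta\sim N(0,I_m)$ and $\varepsilon\le\frac12$. Every random vector $t\in\mathbb R^m$ with $I(\theta;t)\le m/8$ has $\E\|\tilde\theta-t\|_1\ge m/8$.
\end{lemma}

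Lemma~\ref{lem:signs}(ii) is the strong data-processing inequality of the binary symmetric channel \citep{ahlswede}. Lemma~\ref{lem:risk} is a form of the method of \citet{assouad}.

\subsection{Two Information Budgets Set the Exponent}

The parameters in the proof of part~(a) have the following explanation. The adversary divides the episodes at a start state into $F$ phases. In each phase, it uses a vector of $m$ noisy signs with correlation $\rho$, which creates an advantage of order $\rho\varepsilon$. These vectors reveal at most $Fm\rho^2$ nats about $\theta$, and Lemma~\ref{lem:risk} needs this to be a small multiple of $m$. The samples of one phase carry about $m/F$ nats about $\theta$, hence about $\rho^2m/F$ nats about the current vector. This must be a small constant for the hidden sign to stay hidden. The two constraints meet at $F\asymp\sqrt m$ and $\rho\asymp m^{-1/4}$, where $K\rho\varepsilon\asymp m^{1/4}\sqrt{MK}$.

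\section{Conclusion}

The exponent $\frac14$ balances what the goals reveal about the transitions against what the transitions reveal about the current goal. Once the goals are centred at posterior medians, both quantities can be bounded one coordinate at a time. Like the original theorem, our lower bounds concern horizon two and average over a prior, and the agent that attains the factor $Y^{1/4}$ knows the adversary's strategy. We do not address the questions of \citet{kc} about lifting these restrictions.

\section{AI Disclosure}

This text and its proofs were produced by an AI model. It is not the work of the authors of the original theorem.

\begin{thebibliography}{99}
\small
\bibitem[Ahlswede and G\'acs(1976)]{ahlswede} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4(6):925--939, 1976.
\bibitem[Assouad(1983)]{assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris, S\'er. I}, 296:1021--1024, 1983.
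\bibitem[Aumann and Maschler(1995)]{aumann} R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.
\bibitem[Barak et~al.(2011)]{barak} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Cover and Thomas(2006)]{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Elder(2016)]{elder} S.~Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem[Grant and Leslie(2021)]{grant} J.~A. Grant and D.~S. Leslie. Apple tasting revisited: Bayesian approaches to partially monitored online binary classification. arXiv:2109.14412, 2021.
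\bibitem[Helmbold et~al.(2000)]{helmbold} D.~P. Helmbold, N.~Littlestone, and P.~M. Long. Apple tasting. \emph{Information and Computation}, 161(2):85--139, 2000.
\bibitem[Horstein(1963)]{horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Transactions on Information Theory}, 9(3):136--143, 1963.
\bibitem[Jaksch et~al.(2010)]{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.
\bibitem[Kandemir and \c{C}elikok(2026)]{kc} M.~Kandemir and M.~M. \c{C}elikok. What information buys in active inference. arXiv:2610.19046, 2026.
\bibitem[Li and Tsuchiya(2026)]{li} M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem[Lu and Van~Roy(2019)]{lu} X.~Lu and B.~Van~Roy. Information-theoretic confidence bounds for reinforcement learning. In \emph{NeurIPS}, 2019.
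\bibitem[Lyu and Talwar(2024)]{lyu} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem[Neyman(2012)]{neyman} A.~Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164, 2012.
\bibitem[Russo and Van~Roy(2014)]{rvr14} D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.
\bibitem[Russo and Van~Roy(2016)]{rvr16} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.
\bibitem[Russo and Zou(2016)]{russozou} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\bibitem[Steinke and Ullman(2015)]{steinke} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.
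\end{thebibliography}

\appendix

\section{Further Related Work}

\emph{What we retain from the original proof.} The Gaussian family and the rates are due to \citet{kc}. So are the reduction to one start state, the use of about $\sqrt m$ phases with one hidden sign each, and the padding of the data by simulated samples. In part~(b) we reprove their observation that the records can be reconstructed from the samples. Our proof of the first claim of part~(c) follows theirs, which was already short. It combines $\ell_1$ confidence sets \citep{jaksch} with the formula for novelty of \citet{lu}. For part~(d), they appeal to an analysis for general MDPs, and we specialise the argument of \citet{azar} to the horizon that the theorem needs.

\emph{Sources of the other ideas.} Sending the side of the posterior median through a noisy channel is the scheme of \citet{horstein}. The exchangeability of a parameter and a posterior sample underlies the analysis of \citet{rvr14}, and \citet{russozou} charge adaptive choices by the information they carry. Deciding whether to take the only informative action is apple tasting \citep{helmbold,grant}. Bounding its regret by what the action teaches follows the information ratio of \citet{rvr16}, and \citet{kc} do this for Thompson sampling with a logarithmic potential. We use instead the variation of the posterior martingale, a classical tool in games with an informed player \citep{aumann,neyman}, which is related to the variance potential of \citet{barak}.

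\emph{Neighbouring models.} Lower bounds in adaptive data analysis force an inaccurate answer from a mechanism that holds a fixed sample \citep{steinke,lyu}. In the Bayesian version of \citet{elder}, the analyst does not know the distribution. In adversarial MDPs \citep{li}, rewards are not announced in advance and the comparator is one fixed policy. Here the sample grows, the adversary is informed, and each goal has its own comparator.

\section{Proofs for Section~\ref{sec:price}}
\label{app:proofs}

Besides the chain rule and the data-processing inequality, we use two textbook inequalities \citep{cover,cbl}. \emph{Pinsker's inequality} states that $|\mu(\mathcal E)-\nu(\mathcal E)|\le\sqrt{D_{\mathrm{KL}}(\mu\|\nu)/2}$ for every event $\mathcal E$. In particular, replacing the joint law of $(V,V')$ by the product of its marginals changes any probability by at most $\sqrt{I(V;V')/2}$. The \emph{Hoeffding--Azuma inequality} states that a sum of $n$ martingale differences, each lying in a predictable interval of length $\lambda$, exceeds $\lambda\sqrt{nx/2}$ with probability at most $e^{-x}$.

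\subsection{Proofs of Lemmas~\ref{lem:signs} and~\ref{lem:risk}}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
A sign with mean $x$ has entropy $\ln2-\varphi(x)$, where $\varphi(x)=\sum_{l\ge1}x^{2l}/(2l(2l-1))$. Term by term, $\varphi(\rho x)\le\rho^2\varphi(x)$ for $|\rho|\le1$. In particular, $\varphi(x)\le x^2\varphi(1)\le x^2$. For~(i), the joint entropy of the signs is at most $n\ln2$, so the chain rule bounds the information by $\sum_r\E\varphi(\E[\omega_r\mid V,\omega_1,\dots,\omega_{r-1}])$. For~(ii), $\sigma$ and $\sigma\xi$ are both fair, so $I(\sigma;V)=\E\varphi(\E[\sigma\mid V])$ and $I(\sigma\xi;V)=\E\varphi(\rho\,\E[\sigma\mid V])$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
A fixed open interval of length one contains $\tilde\theta_j$ with probability at most $\frac12$. This follows from symmetry if the interval misses $0$. Otherwise it lies in $(-1,1)$, where $\tilde\theta_j$ has density below $\frac12$. Pinsker's inequality thus gives
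\[
\Prob\big(|\tilde\theta_j-t_j|\ge\tfrac12\big)\ge\tfrac12-\sqrt{I(\theta_j;t)/2}.
\]
Since the $\theta_j$ are independent, $\sum_jI(\theta_j;t)\le I(\theta;t)\le m/8$. By Cauchy--Schwarz, the $m$ probabilities sum to at least $m/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}(a)}

\emph{Blocks and tapes.} In both lower bounds, the adversary spends a block of $N:=K/M\ge m$ consecutive episodes at each start state, and uses no parameter there but that state's own. Fix a block and write $\theta$ for its parameter. The history before the block is independent of $\theta$, and
\[
N\varepsilon^2=m/64,\qquad K\varepsilon=\sqrt{mMK}/8 .
\]
We identify $y_{2j-1}$ and $y_{2j}$ with the \emph{label} $j$ and the signs $+1$ and $-1$. In a draw from $P_\theta$, the label is uniform and independent of $\theta$. Given $\theta$ and the label $j$, the sign has mean $\varepsilon\tilde\theta_j$, whose expected square is at most $\varepsilon^2$. A \emph{tape} for a stretch of episodes is a list of independent draws from $P_\theta$, one for each episode. The $n$-th play of $a$ in the stretch reveals its $n$-th entry.

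\begin{proof}[Proof of part~(a)]
\emph{The adversary.} Let $\rho:=m^{-1/4}/4$. Split the block into $\lceil\sqrt m\rceil$ phases of at most $2N/\sqrt m$ episodes, each with its own tape. When a phase ends, the adversary draws the unread entries of its tape privately from $P_\theta$. This gives the same joint law as drawing all tapes in advance, which we do in the analysis.

At the start of each phase, the adversary builds a vector $u$ of $m$ signs, called \emph{hints}. Let $Z_j$ list the signs $\omega$ with label $j$ on the earlier tapes and the $j$-th hints $u'$ of the earlier phases. Let $t_j$ be the median of the posterior of $\theta_j$ given $Z_j$ and the labels. This posterior has density proportional to
\[
e^{-x^2/2}\,\prod_{\omega}(1+\varepsilon\omega\tilde x)\,\prod_{u'}\big(1+\rho u'\sign(x-t')\big),
\]
where $t'$ is the median that was used for $u'$, so it involves only the past. Set
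\[
\sigma_j:=\sign(\theta_j-t_j),\qquad u_j:=\sigma_j\xi_j,
\]
where the $\xi_j$ are fresh independent signs with mean $\rho$. The adversary draws a fresh fair sign $\tau$ and announces the goal $(g_{\tau u},\frac12)$ throughout the phase. By Eq.~\eqref{eq:value},
\[
G=\frac{\varepsilon}{2m}\,\tau D,\qquad D:=\langle u,\tilde\theta\rangle .
\]

Fix a phase, and condition from now on on the labels of all tapes. Let $W_j$ list the signs with label $j$ on the current tape, and let $Z$ and $W$ collect the $Z_j$ and the $W_j$. By construction, the tuples $(\theta_j,Z_j,\sigma_j,u_j,W_j)$ are independent across $j$ and do not depend on the agent. Since $t_j$ is the median of a law without atoms, $\sigma_j$ is fair and independent of $Z_j$. Hence $u$ is uniform on $\{-1,1\}^m$.

\emph{The advantage is large.} Order the entries of $Z$ by time. Given $\theta$ and the preceding entries, a tape sign with label $j$ has mean $\varepsilon\tilde\theta_j$, and a hint has mean $\pm\rho$. There are at most $\sqrt m$ earlier phases, so Lemma~\ref{lem:signs}(i) gives
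\[
I(\theta;Z)\le N\varepsilon^2+\sqrt m\cdot m\rho^2=\frac m{64}+\frac m{16}<\frac m8 .
\]
The vector $\tilde t$ is a function of $Z$, we have $\E[\sigma_j\tilde t_j]=0$, and clipping is monotone. Lemma~\ref{lem:risk} and the independence across $j$ therefore give
\begin{equation}
\E D=\rho\sum_j\E\big[\sigma_j(\tilde\theta_j-\tilde t_j)\big]=\rho\,\E\|\tilde\theta-\tilde t\|_1\ge\frac{m^{3/4}}{32},
\qquad \Var D\le\sum_j\E\tilde\theta_j^2\le m .
\label{eq:signal}
\end{equation}

\emph{The sign stays hidden.} The sign $\sigma_j$ is independent of $Z_j$ and is a function of $(\theta_j,Z_j)$. With $|W_j|$ the length of $W_j$, Lemma~\ref{lem:signs}(i) gives
\[
I(\sigma_j;Z_j,W_j)=I(\sigma_j;W_j\mid Z_j)\le I(\theta_j,Z_j;W_j)\le\varepsilon^2|W_j| .
\]
By the independence across $j$ and Lemma~\ref{lem:signs}(ii),
\[
I(u;Z,W)=\sum_jI(u_j;Z_j,W_j)\le\rho^2\varepsilon^2\,\frac{2N}{\sqrt m}=\frac1{512}.
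\]
Fix an episode of the phase, encode $a$ as $+1$ and $b$ as $-1$, and let $\mathcal E$ be the event that the agent's first action differs from $\tau$. This action is a function of $(Z,W,\tau u)$ and of variables independent of $(Z,W,u,\tau)$, namely the earlier blocks, the hidden signs of the earlier phases and the agent's randomness. If $u$ were uniform and independent of $(Z,W)$, then $(Z,W,\tau u)$ would be independent of $\tau$, and $\mathcal E$ would have probability $\frac12$. By Pinsker's inequality, $\Prob(\mathcal E)\ge\frac12-\frac1{32}$.

\emph{Summing.} The regret of the episode is at least the value of the action $\tau$ minus that of the action played. Whatever the sign of $D$, this difference is $\tau G\,\mathbf 1_{\mathcal E}=\frac{\varepsilon}{2m}D\,\mathbf 1_{\mathcal E}$. An indicator has variance at most $\frac14$, so Cauchy--Schwarz and Eq.~\eqref{eq:signal} give
\[
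\E[D\,\mathbf 1_{\mathcal E}]\ge\Prob(\mathcal E)\,\E D-\tfrac12\sqrt{\Var D}\ge\frac{15\,m^{3/4}}{1024}-\frac{\sqrt m}2\ge\frac{m^{3/4}}{100}
\]
for $m\ge2^{28}$. This holds for all labels and all episodes. Hence
\[
\E\Reg\ge\frac{K\varepsilon}{200\,m^{1/4}}=\frac{m^{1/4}\sqrt{MK}}{1600}\ge\frac{Y^{1/4}\sqrt{MK}}{2000}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}(b)}

\begin{proof}
\emph{The adversary.} Fix an episode of a block, and let $\mathcal R$ be the records of all rows before it. The agent and the adversary's rules for the earlier episodes determine the joint law of $(\theta,\mathcal R)$. With fresh randomness, the adversary draws $\theta'$ from the conditional law of $\theta$ given $\mathcal R$, and a fair sign $\tau$. It announces $(g_c,v)$ with $c_j:=\tau\sign(\theta_j-\theta'_j)$ and $v:=(P_\theta g_c+P_{\theta'}g_c)/2$. By Eq.~\eqref{eq:value},
\[
G=\frac{\varepsilon}{4m}\,\tau\,\|\tilde\theta-\tilde\theta'\|_1 .
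\]

\emph{Symmetry.} The map $(\mathcal R,\theta,\theta',\tau)\mapsto(\mathcal R,\theta',\theta,-\tau)$ preserves the joint law, fixes the goal and negates $G$. By Definition~\ref{def:memoryless}(i), it also fixes the probability $p$ that the agent plays $a$. The expected regret $\E[pG^-+(1-p)G^+]$ of the episode thus equals $\E[pG^++(1-p)G^-]$, and hence equals their average $\frac12\E|G|$.

\emph{The records carry little information.} Use one tape for the whole block, with signs $\omega=(\omega_1,\dots,\omega_N)$. Let $n\in\{0,\dots,N-1\}$ be the number of entries read so far. Let $\Omega$ collect the labels of the tape, the history before the block and all $U_{x,j}$. It is independent of $\theta$. As the episode is fixed, $(\Omega,\omega,n)$ determines the records at step~$1$, and hence the number of last-step visits to each absorbing state $x$. Our goals reward both actions at $x$ equally. By Definition~\ref{def:memoryless}(ii) and induction over the visits, this number and the $U_{x,j}$ determine the records at $x$. Thus $\mathcal R$ is a function of $(\Omega,\omega,n)$, and Lemma~\ref{lem:signs}(i) gives
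\[
I(\theta;\theta')\le I(\theta;\mathcal R)\le I(\theta,\Omega;\omega)+\ln N\le\frac m{64}+\frac m{10}<\frac m8 .
\]
By Lemma~\ref{lem:risk} with $t=\tilde\theta'$, each episode costs $\frac12\E|G|\ge\varepsilon/64$. Hence $\E\Reg\ge\sqrt{mMK}/512\ge\sqrt{MYK}/725$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}(c)}

\begin{proof}[Proof for calibrated AIF]
\emph{Novelty.} Let $\psi$ be the digamma function and $\gamma(n):=\psi(n+1)-\ln n$. Given the outcome $y$, the coordinate $B_y$ has law $\mathrm{Beta}(\alpha_y+1,\bar n-\alpha_y)$, so $\E[\ln(B_y/\widehat p_y)\mid y]=\gamma(\alpha_y)-\gamma(\bar n)$. Averaging over $y$ gives $\bar n\,\mathrm{Nov}=\sum_y\alpha_y\gamma(\alpha_y)-\bar n\gamma(\bar n)$. For integers $n\ge1$,
\[
\gamma(n)-\gamma(n+1)=\int_0^1\frac{(1-t)\,dt}{(n+t)(n+1)}\in\Big[\frac1{3n(n+1)},\frac1{2n(n+1)}\Big],
\]
because $(1-t)/n\le1/(n+t)\le1/n$. Since $\gamma(n)\to0$, telescoping gives $\frac13\le n\gamma(n)\le\frac12$. Hence $\mathrm{Nov}\le X/\bar n$, and $\bar n\,\mathrm{Nov}\ge X/3-\frac12\ge X/12$ if $X\ge2$.

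\emph{Optimism.} Draw the successors of each row in advance, and let $\widetilde P_n$ be the empirical law of the first $n$. Let $\iota:=\ln(2XAHK/\delta)$. Apply Hoeffding--Azuma with $x=X+\iota$ to each of the $2^X$ sets of states, each row and each $n\le K$. With probability at least $1-\delta/2$, every total variation distance $\mathrm{TV}(\widetilde P_n,P)$ is then at most $\sqrt{(X+\iota)/(2n)}$. On this event, which does not involve the goals, every row has at every count
\[
\mathrm{TV}(\widehat p,P)\le\sqrt{\frac{X+\iota}{2\bar n}}+\frac X{\bar n}\le\sqrt{\frac{3X+\iota}{\bar n}}\le2\sqrt{\ell'\,\mathrm{Nov}}
\]
if $X\ge2$, and $\widehat p=P$ if $X=1$. Thus $|(\widehat p-P)V_{k,h+1}|\le\Psi_{k,h}$, and backward induction gives $V_{k,h}\ge V^*_h(\cdot\,;R_k)$.

\emph{Regret.} Let $D_{k,h}:=V_{k,h}-V^{\pi^k}_h$, which takes values in $[-H,H]$. On the same event, $\Reg\le\sum_kD_{k,1}(x_{k,1})$, and at the row played,
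\[
D_{k,h}(x_{k,h})\le2\Psi_{k,h}+D_{k,h+1}(x_{k,h+1})+\big[PD_{k,h+1}-D_{k,h+1}(x_{k,h+1})\big].
\]
The brackets are martingale differences, and they sum to at most $2H\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. Moreover, $\Psi_{k,h}\le2H\sqrt{\ell'X/\bar n}$, and $\bar n\ge r$ at the $r$-th visit of a row. Cauchy--Schwarz over the $XAH$ rows gives $\sum_{k,h}\bar n^{-1/2}\le2\sqrt{XAHT}$, and the bound follows.
\end{proof}

\begin{proof}[Proof for the agent that remembers the goals]
\emph{The agent.} At absorbing states, the agent takes an action of largest reward. For any goal, the advantage of $a$ at $s_i$ is then $G=P_ig-v$, with known $g\in[0,1]^Y$ and $v\in\mathbb R$. Let $\E_k$ and $\Var_k$ condition on all that the agent has seen when the goal and start state of episode $k$ have been announced, and let $\E_{K+1}$ condition on the whole history. The agent can compute these, since it knows the prior and the adversary's strategy. It plays $a$ if and only if
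\[
\E_kG^+>\eta:=m^{1/4}\sqrt{M/(128K)} .
\]

\emph{One episode.} If it plays $b$, its conditional regret is $\E_kG^+\le\eta$. If it plays $a$, its conditional regret is $\E_kG^-\le\Var_kG/(4\eta)$, because
\[
4\,\E_kG^+\,\E_kG^-=(\E_k|G|)^2-(\E_kG)^2\le\Var_kG .
\]
In that case it sees a successor $y\sim P_i$. Let $f:=g-\frac12$, so that $|f|\le\frac12$ and $\|f\|_2\le\sqrt Y/2$, and let $\mu_k:=\E_k(P_1,\dots,P_M)\in\mathbb R^{MY}$. Given the transition law and the past, $f(y)$ has mean $P_if$, and $y$ is known at episode $k+1$. Hence
\[
\Var_kG=\E_k\big[(P_if-\E_kP_if)f(y)\big]=\E_k\big[(\E_{k+1}P_if-\E_kP_if)f(y)\big]\le\frac{\sqrt Y}4\,\E_k\|\mu_{k+1}-\mu_k\|_2 .
\]

\emph{Summing.} The increments of the martingale $\mu_k$ are orthogonal, so
\[
\sum_k\E\|\mu_{k+1}-\mu_k\|_2^2\le\sum_{i,l}\Var P_i(y_l)\le M\varepsilon^2/Y .
\]
By Cauchy--Schwarz,
\[
\E\Reg\le K\eta+\frac{\sqrt Y}{16\eta}\sqrt{\frac{KM\varepsilon^2}Y}=K\eta+\frac{M\sqrt m}{128\,\eta}=m^{1/4}\sqrt{\frac{MK}{32}}\le\frac{Y^{1/4}\sqrt{MK}}6 .\qedhere
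\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}(d)}

\begin{proof}
Fix the MDP, the goals and the start states, and note that $L=\ln(20SK/\delta)$. Let $w_k(x,a'):=\min\{2,14L/\sqrt n\}$ for a pair with $n$ records before episode $k$, with $w_k=2$ if $n=0$. Let $d_k(y):=w_k(y,\pi^k_2(y))$ and $g_k:=\max_{a'}R_k(\cdot,a')$. The backup at the last step gives
\begin{equation}
g_k\le V_{k,2}\le V^{\pi^k}_2+d_k\le g_k+d_k .
\label{eq:last}
\end{equation}

\emph{Concentration.} Only the pairs $(s_i,a)$ have random successors, which we draw in advance. With probability at least $1-\delta/2$, for all $i$, all $y$ and all $k,n\le K$,
\[
|(\widetilde P_n-P_i)g_k|\le\sqrt{L/n},\qquad \widetilde P_n(y)\le2P_i(y)+2L/n .
\]
Indeed, since $g_k$ is fixed, the first bound fails with probability at most $2e^{-2L}$ by Hoeffding--Azuma. The second fails with probability at most $e^{-2L}$ by Markov's inequality, since $\E e^{n\widetilde P_n(y)}\le e^{2nP_i(y)}$. Finally, $(2SK^2+S^2K)e^{-2L}\le\delta/2$.

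\emph{Regret.} On this event, Eq.~\eqref{eq:last} gives $V_{k,1}\ge V^*_1(\cdot\,;R_k)$. Consider the first pair played in episode $k$, with count $n$, law $P$ and width $w_k$. If $w_k=2$, the episode costs at most $w_k$. Otherwise, by Eq.~\eqref{eq:last} and $0\le d_k\le2$, it costs at most
\[
w_k+\widetilde P_n(g_k+d_k)-P(g_k-d_k)\le2w_k+3Pd_k+4SL/n .
\]
By Hoeffding--Azuma, $\sum_kPd_k\le\sum_kd_k(x_{k,2})+\sqrt{2KL}$ with probability at least $1-\delta/2$, and $d_k(x_{k,2})$ is the width of the second pair played. Each of the $2S$ pairs is played at most once per episode. The widths of the pairs played therefore sum to $\mathcal O(L\sqrt{SK})$, by Cauchy--Schwarz, and the terms $1/n$ sum to at most $2S(1+\ln K)$. Hence $\Reg=\mathcal O(L\sqrt{SK}+S^2L^2)$, and $S^2\le\sqrt{SK}$ for $K\ge S^3$.
\end{proof}

\end{document}
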